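# Matching Tag Tree Patterns: A Dichotomy under SETH for Classes Closed under Generalization and Grafting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tag tree pattern is an ordered tree with labeled edges and with variables that stand for arbitrary trees. Mining and learning such patterns require deciding whether a pattern with $n$ vertices matches a tree with $N\ge n$ vertices. The known algorithm takes $O(nN)$ time. For a fixed finite set of pattern labels, we classify every class of patterns that is closed under generalization and grafting. If the class avoids two explicit configurations, matching takes deterministic $O(N^{1.585})$ time. Otherwise it has no $O(N^{2-\varepsilon})$ time algorithm for any $\varepsilon>0$, unless the Strong Exponential Time Hypothesis (SETH) fails. Our method also decides Kruskal's homeomorphic embedding of ordered trees in $O(N^{1.585})$ time, for any label relation that can be tested in constant time. Finally, we show that a deterministic algorithm that uses this relation as a black box needs $\Omega(N^{1.056})$ tests.

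## 1 Introduction

**Background:** Miyahara et al. [12] introduced ordered tag tree patterns to describe structure shared by semistructured documents. Their mining algorithm first generates patterns that consist of variables only. It then turns variables into edges and tests the results for maximality. Every stage calls a matching algorithm, as does the learning algorithm of [14]. Patterns may be as large as the documents, so with the $O(nN)$ algorithm of [15] a single call can take quadratic time. We ask whether this cost is necessary, and which features of a pattern cause it.

**Matching problems and main results:** We call a class of patterns a *hypothesis space* if it is closed under generalization and under grafting one member below a leaf variable of another. We call a pattern *loose* if it satisfies two conditions.

1. Every downward path between two branching vertices contains a variable.
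2. In a run of consecutive sibling edges that excludes the first and the last child, no data label is matched by two edges that both lead to non-leaves.

Our main result, Theorem 1, holds for every fixed finite set of pattern labels. Loose patterns can be matched in $O(N^{\log_2 3}\log N)$ time. Under SETH, a hypothesis space that contains even one other pattern has no $O(N^{2-\varepsilon})$ time matching algorithm. Thus, under SETH, the exponent of the known algorithm is optimal for general patterns, and no hypothesis space has an optimal exponent strictly between $\log_2 3$ and $2$. Our upper bound improves on $O(nN)$ when $n\ge N^{0.585}$.

Patterns that consist of variables only are loose, and their occurrence relation is the homeomorphic embedding of Kruskal's tree theorem [9]. The labeled version of this embedding is a standard termination test in program transformation [10]. We decide it in $O(N^{\log_2 3})$ time, for arbitrary degrees and any constant-time label relation (Theorem 4). We also prove that no deterministic algorithm that treats the label relation as a black box runs in near-linear time (Theorem 5).

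**Related works:** Ordered homeomorphic embedding has $O(nN)$ time algorithms [13, 17]. We know of no earlier bound of the form $O(N^{2-\varepsilon})$ for it. Ordered tree inclusion [3, 8] is a different relation, which allows two sibling subtrees to be mapped below the same child. A near-linear bound for inclusion with equal labels is stated in [5]. Theorem 5 shows that such a bound cannot extend to arbitrary black-box label relations.

Dichotomies under SETH are known for regular expressions on strings [2, 4]. Abboud et al. [1] proved quadratic hardness of unordered subtree isomorphism, and we adapt their vector gadgets. The idea of expressing a disjunction by sliding a rigid pattern over padding is due to Miklau and Suciu [11]. Our algorithm uses greedy placement of children [8], heavy children [7], and string matching by convolution [6]. Its new ingredient is that the largest subtree of a vertex needs only one recursive question, while each other subtree needs at most two.

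**Organization:** Section 2 gives definitions and states the dichotomy. Section 3 proves the hardness part, and Section 4 gives the algorithm. Section 5 treats homeomorphic embedding.

## 2 Preliminaries

### 2.1 Tag Tree Patterns

All trees are rooted and ordered. We write $T[v]$ for the subtree rooted at $v$, and $|T|$ for the number of vertices. A vertex is *branching* if it has at least two children.

We use the patterns of [12]. In a *tag tree pattern*, or simply a *pattern*, each non-root vertex is attached to its parent either by a labeled *edge* or by a *variable*. All variables are distinct. The lower end of a variable is its *child port*.

A *substitution* replaces variables by patterns with at least two vertices. The root of the inserted pattern is identified with the upper end of the variable, and one of its leaves is identified with the child port. The children of the inserted root take the place of the variable in the sibling order.

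Edge labels of patterns come from a fixed finite set $Tag\cup KW\cup\{?\}$. A tag matches an equal tag, a keyword matches a text containing it, and "?" matches everything. We use only that each pattern label matches some data label and that a match can be tested in constant time. Two pattern labels are *compatible* if some data label is matched by both.

A pattern $\pi$ *matches* an edge labeled tree $T$ if some substitution turns $\pi$ into a variable-free pattern of the same shape as $T$ whose labels match those of $T$. A pattern *occurs in* $T$ if it matches $T[v]$ for some $v$. For a vertex $u$ of $\pi$, we say that $u$ matches $v$, or occurs in a tree, when $\pi[u]$ matches $T[v]$, or occurs in that tree.

**Lemma 1.** *A leaf matches exactly the leaves. A vertex with children $c_1,\dots,c_r$, $r\ge1$, matches $v$ if and only if the children of $v$ can be cut into $r$ nonempty consecutive groups as follows.*

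- *If $c_i$ is attached by an edge, group $i$ is one child $w$, the edge labels match, and $c_i$ matches $w$.*
- *If $c_i$ is attached by a variable, $c_i$ occurs in $T[w]$ for some $w$ in group $i$.*

*Proof.* An edge contributes one child to $v$. A tree substituted for a variable contributes a nonempty group of children, and the instance of $\pi[c_i]$ hangs from one of its leaves. Conversely, given a group and a vertex in its subtrees matched by $c_i$, delete the proper descendants of that vertex. What remains of the group, together with $v$, is the tree to substitute. □

In particular, a match maps pattern vertices injectively to data vertices and preserves ancestors. It decreases neither numbers of children nor subtree sizes.

We write a pattern as the sequence of *items* at its root. The item $a(f)$ is an edge labeled $a$ leading to the pattern $f$. The item $\langle f\rangle$ is a variable leading to $f$. The empty sequence is a single vertex, so $a$ and $\langle\rangle$ denote items leading to leaves. Data trees are written in the same way.

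### 2.2 Hypothesis Spaces and the Matching Problem

**Definition 1.** A set $\mathcal C$ of patterns is a **hypothesis space** if it has two closure properties.

- *Generalization:* if a substitution turns $\pi$ into a member of $\mathcal C$, then $\pi\in\mathcal C$.
- *Grafting:* if $\pi,\pi'\in\mathcal C$ and a leaf of $\pi$ is a child port, then identifying this leaf with the root of $\pi'$ gives a member of $\mathcal C$.

**Definition 2.** A **vertical obstruction** is a downward path of one or more edges, with no variable, between two branching vertices.

Let a vertex have children $c_1,\dots,c_r$. A **horizontal obstruction** is a pair of non-leaves $c_i,c_j$ with $1<i<j<r$ such that $c_i,\dots,c_j$ are all attached by edges and the edges to $c_i$ and $c_j$ have compatible labels.

A pattern with neither obstruction is **loose**.

*Example 1.* Substitution preserves obstructions, and grafting creates none. Hence the loose patterns form a hypothesis space. It contains every pattern whose edges all lead to leaves, and in particular every pattern without edges. The patterns in which no two edges share a vertex form another hypothesis space. This one contains $\langle\rangle\,?(\langle\rangle\langle\rangle)$, which is not loose.

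**Matching for $\mathcal C$**
**Instance:** A pattern $\pi\in\mathcal C$ with $n$ vertices and a tree $T$ with $N$ vertices.
**Question:** Does $\pi$ match $T$?

The answer is negative when $n>N$, so we assume $n\le N$.

In the *Orthogonal Vectors* problem, we are given two lists of $m$ vectors in $\{0,1\}^d$. We must decide whether some $\alpha$ in the first list and $\beta$ in the second satisfy $\alpha_i\beta_i=0$ for all $i$. The hypothesis OVH says that for every $\varepsilon>0$ there is a $c$ such that the case $d=c\log m$ has no $O(m^{2-\varepsilon})$ time algorithm. SETH implies OVH [18]. Throughout, $\lambda=\log_2 3<1.585$.

**Theorem 1.** *Fix finite sets $Tag$ and $KW$, and let $\mathcal C$ be a hypothesis space.*

1. *If every member of $\mathcal C$ is loose,* Matching for $\mathcal C$ *is solvable in deterministic $O(N^\lambda\log N)$ time.*
2. *Otherwise, under OVH, it has no $O(N^{2-\varepsilon})$ time algorithm for any $\varepsilon>0$.*

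The two parts are proved as Theorems 3 and 2, respectively.

## 3 Hardness Results of Matching Patterns with an Obstruction

Let $\mathcal C$ be a hypothesis space with a member that is not loose. Put $\mathcal C'=\{f\mid\langle f\rangle\in\mathcal C\}$. We use three facts.

1. Both $\mathcal C$ and $\mathcal C'$ are closed under replacing a nonempty sequence of consecutive items by $\langle\rangle$, since this is a generalization.
2. If $\pi\in\mathcal C$, then $\pi[u]\in\mathcal C'$ for every vertex $u$. For a non-root $u$, the pattern $\langle\pi[u]\rangle$ generalizes $\pi$. For the root, graft $\pi$ into $\langle\rangle$.
3. If $f,g\in\mathcal C'$, then replacing an item $\langle\rangle$ anywhere in $f$ by $\langle g\rangle$ gives a member of $\mathcal C'$. Indeed, grafting produces the item $\langle\langle g\rangle\rangle$, which $\langle g\rangle$ generalizes.

An obstruction involves a branching vertex, so $\mathcal C'$ contains $\langle\rangle\langle\rangle$ and $\langle\rangle$. It therefore contains every edge-free pattern with at most two children per vertex.

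We next turn the obstruction into a disjunction. Let $e$ be a data label. For a pattern $f$, obtain a tree $f^\circ$ by replacing each variable with an edge labeled $e$, and each pattern label with a data label that it matches. Then $f$ matches $f^\circ$. We define a pattern $F(f,g)$ and a tree $K(V,X)$, where $V$ is a sequence of data items and $X$ is a tree.

*Vertical case.* Let the obstructing path have labels $a_1,\dots,a_k$, and write $E(f)=a_1(a_2(\cdots a_k(f)\cdots))$. By left-right symmetry, assume that its first edge has a sibling on its left. Let $Z=\langle\rangle$ if it also has a sibling on its right, and let $Z$ be empty otherwise. Define

$$F(f,g)=\langle f\rangle\;E\big(\langle g\rangle\langle\langle\rangle\rangle\big)\;Z,$$

$$K(V,X)=V\;E^\circ\Big(e(X)\;E^\circ\big(V\,e(e)\big)\;Z^\circ\Big)\;Z^\circ .$$

*Horizontal case.* Let $a,b$ be the two compatible labels, and choose $e$ to be matched by both. Let $L$ be the sequence of items between the two edges. Define

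$$F(f,g)=\langle\rangle\;a(\langle f\rangle)\;L\;b(\langle g\rangle)\;\langle\rangle,$$

$$K(V,X)=e\;\;e(V)\;\;L^\circ\;\;e(e(X))\;\;L^\circ\;\;e(V)\;\;e .$$

In both cases, the three facts show that $f,g\in\mathcal C'$ implies $F(f,g)\in\mathcal C'$.

**Lemma 2.** *Let $\mathcal F$ be a list of patterns with exactly $t$ vertices each, where $t\ge2$ and, in the horizontal case, $t\ge|L^\circ|$. Let $V$ be the sequence of the items $e(f^\circ)$ for $f\in\mathcal F$. For all $f,g\in\mathcal F$ and every tree $X$, the pattern $F(f,g)$ occurs in $K(V,X)$ if and only if $f$ or $g$ occurs in $X$.*

*Proof.* Consider the vertical case. Let $v$ be the root of $K(V,X)$, and let $w,w'$ be the lower ends of the outer and inner copies of $E^\circ$. If $f$ occurs in $X$, then $F(f,g)$ matches $w$, with $g$ supplied by the inner $V$. If $g$ occurs in $X$, then $F(f,g)$ matches $v$, with $f$ supplied by the outer $V$.

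Conversely, suppose that $F(f,g)$ matches $y$, with the lower end of $E$ mapped to $y'$. If $y'$ lies in $X$, then $g$ occurs in $X$. Otherwise $y$ and $y'$ are branching vertices outside $X$. Their subtrees have more than $t$ vertices, and they are $k$ levels apart. Hence $(y,y')$ is $(w,w')$ or $(v,w)$.

In the first case, the edge item is assigned the second child of $w$. So $\langle f\rangle$ receives only the first child, and $f$ occurs in $X$. In the second case, the group of $\langle\langle\rangle\rangle$ must contain a non-leaf and cannot contain the first child of $w$. It therefore contains the second child. So $\langle g\rangle$ receives only the first child, and $g$ occurs in $X$.

Now consider the horizontal case. The root has exactly three children whose subtrees have more than $t$ vertices. If $g$ occurs in $X$, assign the edges $a,b$ to the first two of them. If $f$ occurs in $X$, assign them to the last two.

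Conversely, suppose that $F(f,g)$ matches $y$. If $y$ lies in $X$, then $f$ occurs in $X$. Otherwise $y$ is the root, because it must have two children whose subtrees have more than $t$ vertices. The distance between the edges $a$ and $b$ forces one of them onto the item $e(e(X))$. Hence $f$ or $g$ occurs in $X$. □

**Theorem 2.** *Under OVH, a hypothesis space containing a pattern that is not loose has no $O(N^{2-\varepsilon})$ time matching algorithm for any $\varepsilon>0$.*

*Proof.* Take an instance of Orthogonal Vectors. By padding, assume that $m$ is a power of two and that $d$ is large enough for the size condition in Lemma 2. Append to each $\alpha$ its complement, and append zeros to each $\beta$. This preserves orthogonality and gives all $\alpha$ the same number of ones. We again call the dimension $d$.

Let $\hat\alpha_i=\langle\rangle$ if $\alpha_i=1$, and let it be empty otherwise. Let $\hat\beta_i=e$ if $\beta_i=0$, and let it be empty otherwise. Starting from empty $P^\alpha_{d+1}$ and $G^\beta_{d+1}$, define

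$$P^\alpha_i=\langle\hat\alpha_i\rangle\langle P^\alpha_{i+1}\rangle,\qquad G^\beta_i=e(\hat\beta_i)\;e(G^\beta_{i+1}).$$

Both $P^\alpha_1$ and $G^\beta_1$ have exactly $d$ branching vertices, lying on one path. An occurrence must map these vertices to each other in order. By Lemma 1, $P^\alpha_1$ therefore occurs in $G^\beta_1$ exactly when $\alpha$ and $\beta$ are orthogonal.

Let $\mathcal F_0$ be the list of the patterns $\langle P^\alpha_1\rangle$. They belong to $\mathcal C'$ and have equal sizes. Let $X_0$ be the tree whose items are $e(G^\beta_1)$ for all $\beta$. The outer variable forces $P^\alpha_1$ below the root of $X_0$. So $\langle P^\alpha_1\rangle$ occurs in $X_0$ exactly when $\alpha$ is orthogonal to some $\beta$.

Given $\mathcal F_\ell$ and $X_\ell$, divide $\mathcal F_\ell$ into pairs $(f,g)$, and let $\mathcal F_{\ell+1}$ consist of the patterns $F(f,g)$. Put $X_{\ell+1}=K(V_\ell,X_\ell)$, where $V_\ell$ is formed from $\mathcal F_\ell$ as in Lemma 2. By that lemma and induction, a member of $\mathcal F_\ell$ occurs in $X_\ell$ exactly when one of its $2^\ell$ vectors has an orthogonal partner.

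For $\ell=\log_2m$, one pattern $f$ remains. Then $\langle f\rangle\in\mathcal C$ matches $e(X_\ell)$ if and only if an orthogonal pair exists. Each list $\mathcal F_\ell$ has total size $O(md)$, and $K$ uses only one copy of $X$. Hence the construction has size and running time $O(md\log m)$. An $O(N^{2-\varepsilon})$ matching algorithm would contradict OVH. □

For the space of all patterns, hardness already holds on shallow documents.

**Proposition 1.** *Under OVH, matching arbitrary patterns has no $O(N^{2-\varepsilon})$ time algorithm for any $\varepsilon>0$, even with a single label $e$ and data trees of height four.*

*Proof.* Assume $d\ge2$. Put $P^\alpha=\langle\hat\alpha_1\rangle\cdots\langle\hat\alpha_d\rangle$ and $G^\beta=e(\hat\beta_1)\cdots e(\hat\beta_d)$. Again $P^\alpha$ occurs in $G^\beta$ exactly when the vectors are orthogonal.

The pattern consists of the $m$ items $e(\langle P^\alpha\rangle)$, with one $\langle\rangle$ at each end. The data tree is $e\,U\,e(X)\,U\,e$. Here $X$ consists of all items $e(G^\beta)$, and $U$ consists of $m-1$ copies of $e(e(G^{\mathbf 0}))$.

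Every placement of the $m$ consecutive edges puts exactly one of them on $e(X)$, and any one of them can be put there. The others always match. So the pattern matches exactly when an orthogonal pair exists. Both sizes are $O(md)$. □

## 4 Matching Loose Tag Tree Patterns

### 4.1 Algorithm for Matching Loose Patterns

Let $\pi$ be loose. We give a procedure $\mathrm{Occ}(u,v)$ that decides whether $u$ occurs in $T[v]$. We write $\mathrm{Below}(u,v)$ for the disjunction of $\mathrm{Occ}(u,w)$ over the children $w$ of $v$.

**Chains and stems.** The *chain* of a data vertex $v$ descends from $v$ to the first vertex $\mathrm{bot}(v)$ that is a leaf or is branching. Let $p(v)\ge1$ be its number of vertices. At each internal data vertex, choose one child with a largest subtree and call it *heavy*. The other children are *light*.

The *stem* of a pattern vertex $u$ is the longest downward path of edges from $u$ in which every vertex but the last has exactly one child. It may have length zero. Its last vertex $z$ is a leaf, is branching, or has a single child attached by a variable.

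The stem *lies from $y$ to $y'$* if the downward data path from $y$ to $y'$ has the same length, has matching labels, and has exactly one child at each vertex except possibly $y'$. By Lemma 1, $u$ matches $y$ exactly when its stem lies from $y$ to some $y'$ matched by $z$.

**Testing one child.** Let $c$ be a child of a branching pattern vertex. The test $\mathrm{Fit}(c,w)$ decides whether the item leading to $c$ can be assigned the group $\{w\}$.

- If $c$ is attached by a variable, return $\mathrm{Occ}(c,w)$.
- Otherwise check the label of the edge to $w$, and check that the stem of $c$ lies from $w$ to some $w'$. Return false if either check fails. The stem cannot end in a branching vertex, since there is no vertical obstruction. If it ends in a leaf, return whether $w'$ is a leaf. If its end has a single child $c^*$, return $\mathrm{Below}(c^*,w')$.

The test is *recursive* if it reaches $\mathrm{Occ}$ or $\mathrm{Below}$. The work before that point takes $O(p(w))$ time.

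**Segments.** Let a branching pattern vertex $z$ have children $c_1,\dots,c_r$, and let a data vertex $y$ have children $w_1,\dots,w_q$. A *run* is a maximal sequence of consecutive children of $z$ attached by edges. Divide $c_1,\dots,c_r$ into *segments* as follows.

- A child attached by a variable is a segment.
- A run containing neither $c_1$ nor $c_r$ is a segment.
- Each member $c_i$ of any other run is a segment with a *forced position*. It must go to $w_i$ if the run contains $c_1$, and to $w_{q-r+i}$ if the run contains $c_r$. If the run contains both, both requirements apply.

An *alignment* of a segment assigns its members to consecutive children of $y$. It must respect forced positions, match the labels of the edges from $z$, and send leaves attached by edges to leaves. All members other than leaves attached by edges are called *keys*. An alignment is *good* if every key passes its Fit test.

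A *left pass* over an interval of children of $y$ considers the segments in order. For each segment, it tries from left to right the alignments that lie in the interval after the preceding segment, and keeps the first good one. It stops when a segment has none. By induction, the pass places as many initial segments as possible, and ends each as early as possible. A *right pass* is symmetric.

**Procedure $\mathrm{Occ}(u,v)$.** Let $z$ be the end of the stem of $u$, and let $y=\mathrm{bot}(v)$.

*Case A: $z$ is a leaf.* Compare the stem with the path above each leaf of $T[v]$, staying within $T[v]$ and stopping before any branching vertex. Return whether the stem lies on one of these paths, ending at its leaf.

*Case B: $z$ has a single child $c$.* Find the highest position where the stem lies on the chain of $v$. If there is one, ending at $y'$, return $\mathrm{Below}(c,y')$. Otherwise return $\mathrm{Below}(u,y)$.

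*Case C: $z$ is branching.* If $y$ is a leaf, or the stem does not lie on the chain of $v$ with lower end $y$, return $\mathrm{Below}(u,y)$. If all children of $y$ are leaves, return whether one left pass over them places all segments. Otherwise let $h$ be the heavy child of $y$, let $s$ be the number of segments, and proceed as follows.

1. For each light child $w$ of $y$, return true if $\mathrm{Occ}(u,w)$ holds.
2. Run a left pass over the children left of $h$, and a right pass over those right of $h$. Suppose that they place $i$ and $j$ segments. If $i+j\ge s$, return true.
3. If $i+j=s-1$, look for an alignment of segment $i+1$ that covers $h$ and lies between the two placed parts. If it exists, let $c$ be its member at $h$, and test its other keys. If they all pass, do the following.
   - If $\mathrm{Fit}(c,h)$ is recursive, return its value.
   - If it is nonrecursive and true, return true.
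4. Return $\mathrm{Occ}(u,h)$.

### 4.2 Correctness and Running Time of the Matching Algorithm

**Lemma 3.** *With the notation above, the following hold.*

1. *The vertex $z$ matches $y$ if and only if its segments have good alignments that are disjoint and in order.*
2. *For a given segment and child $w$ of $y$, at most one alignment assigns a key to $w$.*
3. *If $c$ is a child of $z$, the test $\mathrm{Fit}(c,w)$ is recursive, and $z$ occurs in $T[w]$, then the condition tested by $\mathrm{Fit}(c,w)$ holds.*

*Proof.* (1) From the groups of Lemma 1, choose for each variable one child whose subtree contains the required occurrence. This gives the alignments. Conversely, forced positions and maximality of runs ensure that every gap left by the alignments is adjacent to a variable. Add the gap to the group of that variable.

(2) This is clear for a segment with one member. In any other segment, two keys have incompatible labels, since there is no horizontal obstruction. So the label of the edge to $w$ determines the key, and hence the alignment.

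(3) If $c$ is attached by a variable, an occurrence of $z$ contains an occurrence of $c$. Otherwise the stem of $c$ lies from $w$ to $w'$. The vertex $z$ matches a branching vertex of $T[w]$, which must be $w'$ or a descendant of $w'$. Hence $c^*$ matches a proper descendant of $w'$. □

**Lemma 4.** *The procedure $\mathrm{Occ}$ is correct.*

*Proof.* We use induction on $|T[v]|$. Case A checks all possible matches.

In Case B, suppose that the stem lies nowhere on the chain. Then every occurrence is below $y$. Otherwise the highest position gives a match exactly when $\mathrm{Below}(c,y')$ holds. Every other occurrence also maps $c$ strictly below $y'$, so it implies the same condition.

In Case C, a match of $u$ on the chain must map $z$ to $y$. This justifies the two initial returns. After Step 1 fails, the correct answer is

$$(z\text{ matches }y)\ \lor\ (u\text{ occurs in }T[h]).$$

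If $i+j\ge s$, the two passes together supply all segments, and Lemma 3(1) applies.

Suppose that $i+j<s$. Any successful placement has at most $i$ segments left of $h$, at most $j$ right of $h$, and at most one covering $h$. It therefore requires $i+j=s-1$, with segment $i+1$ covering $h$. Its other segments can be replaced by those found in the two passes. Since $h$ is not a leaf, the member at $h$ is a key. So the covering alignment is unique by Lemma 3(2).

Consequently $z$ matches $y$ exactly when Step 3 reaches $\mathrm{Fit}(c,h)$ and this test holds. If the test is recursive, Lemma 3(3) shows that an occurrence of $u$ in $T[h]$ implies it. Its value is then the whole disjunction. In every case that reaches Step 4, the first disjunct is false. □

A *probe* of a data vertex $w$ is a call $\mathrm{Occ}(\cdot,w)$, or an evaluation of $\mathrm{Below}(\cdot,w')$ with $w'$ on the chain of $w$.

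**Lemma 5.** *One execution of Case C makes at most one probe of the heavy child of $y$ and at most two probes of each light child.*

*Proof.* In a left pass, all tests for a placed segment lie after the end of the preceding segment and no later than its own end. Tests for the segment on which the pass fails lie after all placed segments. So different segments test different children. By Lemma 3(2), one segment tests a child at most once. The same holds for a right pass. This also settles the case in which all children are leaves.

In Step 3, both passes have failed on the same segment. The new alignment avoids the placed parts. It covers $h$, so it differs from every alignment already tried. By Lemma 3(2), its keys go to untested children.

Thus a light child receives one probe in Step 1 and at most one Fit test. The heavy child is probed in Step 3 or Step 4, but not in both. □

Define $g(v)=1$ for a leaf. For an internal vertex $v$ with heavy child $h$, define

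$$g(v)=1+g(h)+2\sum_{w\text{ a light child of }v}g(w).$$

**Lemma 6.** *For every $v$, we have $|T[v]|\le g(v)\le|T[v]|^\lambda$.*

*Proof.* The first inequality is immediate. The function $(x+1)^\lambda-x^\lambda$ is increasing and equals $2$ at $x=1$. Hence

$$a^\lambda+2b^\lambda\le(a+b)^\lambda\qquad(a\ge b>0).$$

Use induction, starting with the heavy subtree and adding the light subtrees one at a time. The inequality $a^\lambda+1\le(a+1)^\lambda$ accounts for the root. □

**Theorem 3.** *For fixed finite $Tag$ and $KW$, loose patterns can be matched in deterministic $O(N^\lambda\log N)$ time.*

*Proof.* Subtree sizes, chains, stems and segments can be stored in arrays in linear time.

Finding the positions of a stem, or the alignments of a run, is a string matching problem. For each pattern symbol, one convolution counts the mismatches that it causes at all shifts [6]. For runs, a symbol also records whether a leaf is required. There are constantly many symbols. So a string of length $k$ is matched in a window of length $2k$ in $O(k\log N)$ time.

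We reject at once a string longer than the remaining text, and otherwise process overlapping windows only as needed. Hence a search costs $O(\log N)$ times the length traversed. In particular, a pass over $q$ children costs $O(q\log N)$ time apart from its Fit tests.

Put $\Psi(v)=2g(v)-p(v)$. The definitions give $\Psi(v)\ge|T[v]|$ and

$$\Psi(v)\ge1+\sum_{w\text{ a child of }v}\Psi(w).\tag{1}$$

We show by induction that $\mathrm{Occ}(u,v)$ takes at most $\Psi(v)$ units of time, where one unit is a sufficiently large multiple of $\log N$. By (1) and the induction hypothesis, a probe of a proper descendant $w$ takes at most $\Psi(w)$ units.

Case A takes linear time, since the inspected paths are disjoint. Suppose that the search in Case B succeeds with $y'$ lying $j$ levels below $v$. It takes at most $j+1$ units, and (1) pays for these units and for $\mathrm{Below}(c,y')$.

In all other cases, the nonrecursive work is at most $p(v)+\sum_wp(w)$ units, where $w$ ranges over the children of $y$. If $y$ is a leaf, this is at most $\Psi(v)$. Otherwise Lemma 5, whose bounds also hold for $\mathrm{Below}(u,y)$, limits the total to

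$$p(v)+\sum_wp(w)+\Psi(h)+2\sum_{w\ne h}\Psi(w)\ \le\ p(v)+2g(h)+4\sum_{w\ne h}g(w)\ =\ \Psi(v).$$

Finally, to match the root of $\pi$ with the root of $T$, first check its stem. According to the end of the stem, finish with a leaf test, one evaluation of Below, or one left pass. Each child is probed at most once. Lemma 6 gives the stated bound. □

Hence, once a loose pattern has been read, its frequency in documents $T_1,\dots,T_m$ can be computed in $O(\sum_i|T_i|^{1.585})$ time. This covers every candidate in the first step of the mining algorithm of [12].

## 5 Upper and Lower Bounds for Homeomorphic Embedding

In this section, labels are on vertices, and $a(P_1,\dots,P_r)$ denotes a tree with root label $a$. Let $R$ be a relation on labels. The tree $P=a(P_1,\dots,P_r)$ is *homeomorphically embedded* in $T=b(T_1,\dots,T_q)$, written $P\trianglelefteq T$, if one of the following holds.

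- $P\trianglelefteq T_j$ for some $j$.
- $R(a,b)$ holds, and there are $j_1<\dots<j_r$ with $P_i\trianglelefteq T_{j_i}$ for all $i$.

When $R$ always holds, Lemma 1 shows that this is occurrence of an edge-free pattern. As before, $|P|\le|T|=N$.

**Theorem 4.** *If $R$ can be tested in constant time, then $P\trianglelefteq T$ can be decided in deterministic $O(N^\lambda)$ time.*

*Proof.* The case of a single data vertex is immediate. Otherwise let $H$ be the subtree at the heavy child of the root. Test $P$ recursively in each light subtree, and accept if a test succeeds. If the root labels are unrelated, return the answer for $(P,H)$.

If they are related, greedily embed $P_1,P_2,\dots$ in the subtrees left of $H$. Likewise embed $P_r,P_{r-1},\dots$ in those right of $H$, starting from the right. This uses at most one further test per light subtree. Suppose that $i$ and $j$ trees are placed.

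- If $i+j\ge r$, accept.
- If $i+j\le r-2$, the second clause of the definition fails. Return the answer for $(P,H)$.
- If $i+j=r-1$, the second clause holds exactly when $P_{i+1}\trianglelefteq H$. Since $P\trianglelefteq H$ implies this, return the answer for $(P_{i+1},H)$.

The nonrecursive work is at most $1+q$ constant-time units. By induction, a call at $v$ takes at most $2g(v)-1$ units. Apply Lemma 6. □

We now show that the exponent cannot be lowered to one in this generality. A *black-box algorithm* knows both trees, but learns $R$ only by testing pairs of labels.

The lower bound also covers *ordered tree inclusion* [8]. This asks for an injection that sends each vertex to a vertex with a related label, and preserves the ancestor and left-to-right relations in both directions. Homeomorphic embedding implies inclusion.

Let $D(\varphi)$ be the least worst-case number of input bits that a deterministic algorithm must read to compute a Boolean function $\varphi$. We use the composition theorem [16]: substituting copies of a total Boolean function $\psi$, on disjoint inputs, for all inputs of a total Boolean function $\varphi$ gives a function of complexity $D(\varphi)D(\psi)$.

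**Theorem 5.** *Every deterministic black-box algorithm for homeomorphic embedding, or for ordered tree inclusion, needs $\Omega(N^{\log_8 9})$ tests in the worst case on trees with at most $N$ vertices. Here $\log_8 9>1.056$.*

*Proof.* We construct trees $P_k,T_k$ in which all vertices have distinct labels. Some values of $R$ are fixed, and the others are free input bits. The trees $P_0,T_0$ are single vertices, and their pair is free.

Take six copies $A,B,C,A',B',C'$ of $P_k$, and put

$$L=l(A,B,C),\qquad L'=l'(A',B',C'),\qquad P_{k+1}=r(L,L').$$

Here $r,l,l'$ are names for new vertices. For a subtree $Q$ of $P_{k+1}$, let $\overline Q$ be a copy in which each vertex is related only to its original. Take eight copies $X_1,\dots,X_4,Y_1,\dots,Y_4$ of $T_k$, and put $T_{k+1}=r(M,M')$, where

$$M=l\Big(\overline A,\ r\big(l(X_1,\dots,X_4),\ \overline{L'}\big),\ \overline C\Big),$$

$$M'=l'\Big(\overline{A'},\ r\big(\overline L,\ l'(Y_1,\dots,Y_4)\big),\ \overline{C'}\Big).$$

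New vertices with the same name are related. Between each of $A,B,C$ and each $X_i$, place an independent instance of level $k$. Do the same between $A',B',C'$ and the $Y_i$. All remaining pairs are unrelated. We have $|P_{k+1}|=6|P_k|+3$ and $|T_{k+1}|=8|T_k|+10|P_k|+9$, so $|T_k|=\Theta(8^k)$.

Assume inductively that embedding and inclusion agree at level $k$. Let $a_i,b_i,c_i$ say whether $A,B,C$ embed in $X_i$. Define

$$S=a_1b_2c_3\lor a_1b_2c_4\lor a_1b_3c_4\lor a_2b_3c_4,\qquad O=b_1\lor b_2\lor b_3\lor b_4 .$$

Define the primed bits and $S',O'$ from the $Y_i$ in the same way.

*Claim 1. At level $k+1$, both relations are equivalent to $\varphi=S\lor S'\lor(O\land O')$.*

If $S$ or $S'$ holds, $P_{k+1}$ embeds at the vertex $r$ inside $M$ or $M'$. If $O$ and $O'$ hold, $L$ embeds at the root of $M$ and $L'$ at the root of $M'$. Then $P_{k+1}$ embeds at the root of $T_{k+1}$.

Conversely, consider an inclusion. Each of the six copies of $P_k$ is mapped within one $X_i$, one $Y_i$, or one barred copy. If $l$ goes to the parent of the $X_i$, then $S$ holds. If $l'$ goes to the parent of the $Y_i$, then $S'$ holds.

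Otherwise $l$ goes to the root of $M$ or $\overline L$, and $l'$ goes to the root of $M'$ or $\overline{L'}$. Only the choice $M,M'$ puts $l$ to the left of $l'$. Within $M$, vertices related to those of $B$ occur only in the $X_i$. So $O$ holds, and likewise $O'$. This proves the claim.

*Claim 2. $D(\varphi)\ge9$.*

Setting $b_2=1$ and $c_3=0$ turns $S$ into $\psi=c_4\land(a_1\lor a_2b_3)$. By symmetry, assume that the first bit read is unprimed.

Suppose that it is some $b_i$. The symmetry $a_i\leftrightarrow c_{5-i}$, $b_i\leftrightarrow b_{5-i}$ lets us assume $i\le2$. Answer $1$, and reveal $b_2=1$ and $c_3=0$. Since $S'$ implies $O'$, the remaining function is $\psi\lor O'$.

Otherwise answer $0$. Reveal that all $a_i$ and $c_i$ are $0$, and that $b_2'=1$ and $c_3'=0$. The remaining function is $\psi'\lor O$.

In both cases, an AND-OR formula remains in which eight unread variables appear once each. An adversary forces all eight to be read. It answers each query but the last with the neutral value of the gate above that variable, and simplifies the formula. This proves the claim.

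The inputs of $\varphi$ depend on disjoint sets of free pairs. By the composition theorem, level $k$ needs at least $9^k$ tests. Since $|T_k|=\Theta(8^k)$, the theorem follows. □

## 6 Conclusions

For a fixed set of pattern labels and under OVH, the loose patterns form the unique largest hypothesis space that can be matched in $O(N^{2-\varepsilon})$ time for some $\varepsilon>0$. Either obstruction lets a pattern ask two independent questions about the same subtree, and repeating this gives quadratic hardness. Without the obstructions, one question about the largest subtree suffices.

For homeomorphic embedding, the optimal exponent of deterministic black-box algorithms lies between $\log_8 9$ and $\log_2 3$. We leave open its exact value, and whether loose patterns can be matched polynomially faster than $O(nN)$ when $n$ is much smaller than $N^{0.585}$.
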